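# How Flat Can Each Day Be? Exact Limits of On-line Electric Vehicle Charging with Look-Ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue-based charging of plug-in electric vehicles (PEVs) is analyzed through the mean square of the total load. This is equivalent to the daily load variance when every battery is restored each day, which an on-line algorithm does not ensure. We ask how small the daily variance itself can be made. We allow arbitrary bounded sample paths on which every day is feasible. Charging power is continuously adjustable, and the energy queues must stay bounded, with no bound prescribed in advance. In this model we find the exact worst-case trade-off among the factor lost against the day-ahead optimum, the error in forecasting the day's mean load, and the look-ahead. With $T$ slots per day and $h\le T-2$ slots of look-ahead, the best guarantee on the long-run excess variance is $(T-h-1)/(2T-h-1)$ times the mean square forecast error. The whole trade-off is attained, to any accuracy, by a decentralized threshold algorithm that commits each slot's charging in instalments. The method also gives the exact competitive ratio for every positive definite quadratic daily cost without look-ahead, and for tridiagonal ramping costs with look-ahead.

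## Nomenclature

| Symbol | Meaning |
|---|---|
| $A_i(n)$, $P_i(n)$, $U_i(n)$ | Consumption, charging power and energy queue of PEV $i$ in slot $n$ |
| $E_D$ | Mean square forecast error over $D$ days |
| $h$, $H$ | Look-ahead in slots, and $H=T-h$ |
| $J^k_t$ | Share of slot $t$ still uncommitted after stage $k$ |
| $K$ | Daily energy bound $T\max_i P_i^{\max}$ |
| $L_d$, $Y_d$ | On-line and planned total load profiles of day $d$ |
| $N$, $T$ | Number of PEVs, and of slots per day |
| $S(n)$ | Net base load |
| $V_D$, $V_D^\star$ | Average daily variance, on-line and day-ahead optimal |
| $\beta$, $C$ | Cost weight and queue offset |
| $\mu(d)$, $\hat\mu(d)$ | Mean load required by day $d$, and its forecast |
| $\chi_i(n)$ | Indicator that PEV $i$ is plugged in |

## I. Introduction

A fleet of PEVs can flatten the load of a distribution system by charging in the valleys of the base load. If the coming day is known, the flattest profile solves a convex program, and it can be computed in a decentralized way [2]. In practice the driving patterns and the base load are revealed gradually.

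Li, Cui, Negi, Franchetti and Ilić [1] proposed an on-line rule for this situation, in which each PEV compares its energy queue with a broadcast reference. They start from the daily load variance and take two steps. First, among schedules that restore every battery each day, minimizing the variance is the same as minimizing the mean square load. Second, their rule approaches the day-ahead optimal mean square load.

These steps do not combine into a guarantee on daily variance, because the rule carries energy from one day to the next. Moving energy from a heavy day to a light day lowers the mean square without necessarily flattening either day. This paper asks the question that remains: *how flat can an on-line algorithm make each day?*

Our main contribution is an exact answer in the queueing model of [1], extended by $h\le T-2$ slots of look-ahead and a forecast of each day's mean load. We assume bounded inputs, feasible days and adjustable charging power, and we require bounded queues. Let $V$ and $V^\star$ be the long-run average daily variances of the algorithm and of the day-ahead optimum. Let $E$ be the mean square forecast error. For $\alpha\ge1$, the guarantee

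$$V\le \alpha V^\star+cE \tag{1}$$

can be met to any accuracy, for all fleets and sample paths, if and only if $c\ge c^\star(\alpha,h)$, where

$$\frac1{c^\star(\alpha,h)}=\frac1\alpha+\min_{1\le k\le T-h-1}\left[\frac Tk+\Big(1-\frac1\alpha\Big)\frac{T}{T-h-k}\right]. \tag{2}$$

Thus one correctly forecast number per day suffices to match a planner who knows the whole day. An error in that number has a worst-case price that no battery size removes.

Two further results follow from the same analysis. Without look-ahead, the rule of [1] with a suitable offset is worst-case optimal for daily variance as $T\to\infty$, although its gap does not vanish. We also obtain exact competitive ratios for other quadratic measures of flatness.

Earlier work treats different costs or different uncertainty. Universal scheduling [3] competes with a $T$-slot planner on arbitrary paths, but does not control a cost that couples the slots within each frame. Joseph and de Veciana [4] optimize variance over the whole horizon under stationary inputs, where the gap vanishes. Jenatton *et al.* [5] bound the regret for a penalty on a horizon-wide average. The closest work on daily variance is by Gan *et al.* [6], who analyze a model predictive controller under a stochastic forecast model, with all energy due within the horizon. Competitive guarantees are known for peak minimization with deadlines [7] and for switching costs [8], [9]. Exponential upper and lower bounds on the value of look-ahead appear in [10]. Exactly optimal controllers are known for unconstrained linear-quadratic systems [11], [12], whereas here the constraints themselves are uncertain. To our knowledge, (2) is new even for $h=0$.

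Several ideas are borrowed. The drift argument follows [1], [3], and lower bounds built on a late surprise are standard [8]. Averaging decisions committed at different times is used in committed horizon control [13]. Our references come from Arveson's distance formula [15], much as regret-optimal control uses Nehari's theorem [12]. Kesselheim *et al.* [14] design on-line algorithms by tracking the conditional expectation of the off-line optimum. Our algorithm can be viewed as a lagged version of that principle, and Section IV shows that the lag matters.

Section II gives the model and the lower bound. Section III presents the algorithm and its guarantees, Section IV evaluates them, and Section V concludes. Proofs are in the appendices.

## II. Assumptions and Modeling

### A. Battery State Model

We use the model of [1], with charging efficiency and slot length absorbed into each PEV's unit of energy. The queues evolve as

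$$U_i(n)=U_i(n-1)-P_i(n)+A_i(n), \tag{3}$$

where $A_i(n)\ge0$. The charging power must satisfy $P_i(n)\le U_i(n-1)$ and

$$0\le P_i(n)\le\chi_i(n)P_i^{\max}. \tag{4}$$

Within a given day we number the slots $t=1,\dots,T$. The profile $L_d\in\mathbb R^T$ has entries $S(t)+\sum_iP_i(t)$.

A *plan* for day $d$ is a schedule $P_i^\star(t)$ that satisfies (4) and

$$\sum_{t=1}^TP_i^\star(t)=\sum_{t=1}^TA_i(t),\qquad 1\le i\le N. \tag{5}$$

Its total load profile is $Y_d$. A plan need not keep the queues nonnegative, which only strengthens the benchmark. The plans in our lower bound do keep them nonnegative when the initial queues are large enough.

For $x\in\mathbb R^T$, write $\bar x=\frac1T\sum_tx_t$ and $\mathrm{Var}(x)=\overline{x^2}-\bar x^2$. Products of vectors are entrywise. All plans for day $d$ have the same mean $\mu(d)=\bar Y_d$. A forecast $\hat\mu(d)$, of arbitrary quality, is available when the day begins.

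A sample path is *admissible* if every day has a plan, and $|S(n)|$ and $|\hat\mu(d)|$ are at most a known constant $S^{\max}$. On such a path, each PEV's daily charge and daily consumption lie in $[0,K]$.

An algorithm has *look-ahead* $h$ if its decision in slot $n$ depends only on the forecasts issued so far and on $S,\chi,A$ up to slot $n+h$. Throughout, $0\le h\le T-2$ and $H=T-h$.

### B. Minimum Daily Variance Charging

The quantities of interest are

$$V_D=\frac1D\sum_{d=1}^D\mathrm{Var}(L_d),\quad V_D^\star=\frac1D\sum_{d=1}^D\min_{\text{plans}}\mathrm{Var}(Y_d),\quad E_D=\frac1D\sum_{d=1}^D\big(\mu(d)-\hat\mu(d)\big)^2.$$

The difficulty is visible in the identity

$$\mathrm{Var}(L_d)-\mathrm{Var}(Y_d)=\Big[\overline{L_d^2}-\overline{Y_d^2}\Big]+\Big[\mu(d)^2-\bar L_d^{\,2}\Big].$$

The analysis in [1] bounds the average of the first bracket. Bounded queues make $\bar L_d$ and $\mu(d)$ agree on average, but their squares need not agree.

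It helps to pose the problem for general quadratic costs. Put

$$x_d=L_d-\hat\mu(d)\mathbf 1,\qquad e_d=Y_d-\hat\mu(d)\mathbf 1.$$

Let $Q$ be a positive semidefinite form and $R$ a positive definite form on $\mathbb R^T$. We identify forms with their matrices. The pair $(Q,R)$ is *achievable* if, for every fleet, initial state, $S^{\max}$ and $\varepsilon>0$, some algorithm with look-ahead $h$ keeps the queues bounded and satisfies

$$\limsup_{D\to\infty}\frac1D\sum_{d=1}^D\big[Q(x_d)-R(e_d)\big]\le\varepsilon \tag{6}$$

on every admissible path and for every choice of plans. The precise meaning of (1) is that the following pair is achievable:

$$Q(x)=\mathrm{Var}(x),\qquad R(e)=\alpha\,\mathrm{Var}(e)+c\,\bar e^{\,2}. \tag{7}$$

For $1\le k\le H-1$, define

$$Q_k(e)=\min\big\{Q(x):\ x_t=0\text{ for }t\le k,\ \ x_t=e_t\text{ for }t>k+h\big\}. \tag{8}$$

This is the least cost of following the forecast for $k$ slots and then joining the profile $e$, with $h$ free slots in between.

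**Theorem 1.** *Let $e\in\mathbb R^T$ and $1\le k\le H-1$. There are a fleet and a distribution of admissible paths, with i.i.d. days and nonnegative base load, such that every day has a plan with $e_d=\pm e$, while every algorithm with look-ahead $h$ has*

$$\mathbb E\,Q(x_d)\ge Q_k(e)\quad\text{for all }d.$$

*This holds even for randomized algorithms that know the distribution and let their queues grow. Consequently, every achievable pair satisfies $Q_k(e)\le R(e)$ for all $k$ and $e$.*

*Proof:* See Appendix A.

The objective in [1] is centered at $\mu(d)$. It equals $\mathrm{Var}(L_d)+(\bar L_d-\mu(d))^2$, so our lower bounds on the variance apply to it as well.

## III. Decentralized Charging by Instalments

### A. The Charging Algorithm

Each day has $H$ decision stages, and stage $k$ takes place at the beginning of slot $k$. A *commitment schedule* is an entrywise nonincreasing sequence of vectors $\mathbf 1=J^0\ge J^1\ge\dots\ge J^H=0$ such that, for $1\le k\le H-1$,

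$$J^k_t=0\ \text{ for }t\le k,\qquad J^k_t=1\ \text{ for }t>k+h. \tag{9}$$

Stage $k$ commits the share $\omega_{kt}=J^{k-1}_t-J^k_t$ of slot $t$. We call $(k,t)$ an *instalment* if $\omega_{kt}>0$. This forces $k\le t\le k+h$, so only visible slots are committed. The shares of each slot sum to one.

Let $\mathcal I$ be the set of instalments. For $u,v\in\mathbb R^{\mathcal I}$ and $e\in\mathbb R^T$, define

$$\langle u,v\rangle=\sum_{(k,t)\in\mathcal I}\omega_{kt}u_{kt}v_{kt},\qquad(\Phi e)_{kt}=e_t,\qquad(\Phi^*u)_t=\sum_k\omega_{kt}u_{kt}.$$

Then $\Phi$ is an isometry from Euclidean $\mathbb R^T$, and $\Phi^*$ is its adjoint. A linear map $M$ on $\mathbb R^{\mathcal I}$ is *causal* if $(Mu)_{kt}$ depends only on the entries of $u$ from stages $1,\dots,k$.

---

**Algorithm 1: Charging by Instalments**

*Parameters:* a commitment schedule, a causal map $M$, a weight $\beta>0$ and an offset $C$.

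1. At stage $k$, PEV $i$ computes $w_{ik}$, its current queue length minus $C$.
2. For each instalment $(k,t)$, the aggregator broadcasts a reference $r_{kt}$. PEV $i$ answers with a bid
$$p_{ikt}=\begin{cases}\chi_i(t)P_i^{\max},& w_{ik}>r_{kt},\\ 0,& w_{ik}<r_{kt}.\end{cases} \tag{10}$$
At a tie, any bid between these two values is allowed.
3. The references and tied bids of the stage are chosen so that
$$r_{kt}=2\beta(Mu)_{kt},\qquad\text{where }u_{kt}=S(t)+\sum_ip_{ikt}-\hat\mu(d). \tag{11}$$
4. In slot $t$, PEV $i$ charges at $P_i(t)=\sum_k\omega_{kt}\,p_{ikt}$.

---

If $u_d$ is the vector $u$ produced on day $d$, then $x_d=\Phi^*u_d$. The next theorem shows that the algorithm is well defined and supplies the map $M$.

**Theorem 2.** *For every causal $M$, conditions (10) and (11) have a solution at every stage. Suppose further that the commitment schedule satisfies*

$$Q(J^ke)\le R(e)\qquad\text{for all }e\in\mathbb R^T,\ 0\le k\le H-1. \tag{12}$$

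*Then for every $\delta>0$ there is a causal $M$ such that*

$$Q(\Phi^*u)\le(1+\delta)R(e)+2\langle Mu,\,u-\Phi e\rangle\qquad\text{for all }u,e. \tag{13}$$

*If each slot has only one instalment, $\delta=0$ is allowed.*

*Proof:* See Appendix B.

### B. Discussions on the Charging Algorithm

*1) Intuition.* Imagine that the deviation $e$ from the forecast becomes known just after stage $k$. Earlier instalments have followed the forecast, and later ones can follow $e$. The resulting deviation is $J^ke$. Theorem 2 says that it suffices to handle these single surprises. By (9), $J^ke$ is a candidate in the minimum (8). The upper and lower bounds therefore meet if one schedule makes the best transition at every $k$ for the worst $e$.

*2) Computing the references.* Condition (13) is a linear matrix inequality in $M$, of order at most $T+H(h+1)$. It is solved once and does not involve the fleet.

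For daily variance with $\alpha=1$ there is a closed form. Commit slot $t$ entirely at stage $\min(t,H)$, so that $u=x$, and take

$$(Mx)_t=\frac{x_t}T\quad(t<H),\qquad(Mx)_t=\frac{x_t-\bar x}T\quad(t\ge H). \tag{14}$$

The load is compared with the forecast until the end of the day comes into view, and with the actual daily mean afterwards. Appendix D verifies (13) for this choice.

*3) Relation to the max-weight rule.* Take $h=0$, $M=I/T$ and $\hat\mu=0$. For equal charging efficiencies, this is the max-weight rule of [1], with offsets $C_i=-C$ and a rescaled $\beta$.

*4) Communication structure.* At each stage the aggregator broadcasts at most $h+1$ references and needs only the summed bids. Setting $e=0$ in (13) gives $\langle Mu,u\rangle\ge0$, so Step 3 is a monotone affine variational inequality. For $h=0$ it is a scalar search, as in [1]. We assume that it is solved exactly. The bids are on-off except at ties, but their weighted average generally requires an adjustable charger.

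### C. Performance Guarantees

All entries of $u_d$ and $e_d$ are at most $2S^{\max}+\sum_iP_i^{\max}$ in absolute value. Let $\Lambda>0$ bound $|2(Mu)_{kt}|$ over all such $u$. We set

$$C=\beta\Lambda+K$$

and assume $U_i(0)\le2C$, which holds for all large $\beta$.

**Theorem 3.** *On every admissible path, Algorithm 1 satisfies the charging constraints and keeps $U_i(n)\le2\beta\Lambda+4K$. If $M$ satisfies (13), then for every $D$ and every choice of plans,*

$$\frac1D\sum_{d=1}^DQ(x_d)\le\frac{1+\delta}D\sum_{d=1}^DR(e_d)+\frac{3NK^2}{2\beta}+\frac{NC^2}{2\beta D}. \tag{15}$$

*In particular, $(Q,R)$ is achievable whenever some commitment schedule satisfies (12).*

*Proof:* See Appendix C.

For fixed $M$, this is an $O(1/\beta)$ long-run error with $O(\beta)$ queues. When slots have several instalments, $\Lambda$ may grow as $\delta\to0$. We now state the main result.

**Theorem 4.** *Let $\alpha\ge1$ and $c>0$. The daily variance pair (7) is achievable if and only if $c\ge c^\star(\alpha,h)$, as given in (2). In that case (12) holds for the schedule*

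$$J^k_t=\theta_k:=\frac{H-k}{H-k/\alpha},\qquad k<t\le k+h,\quad 1\le k\le H-1. \tag{16}$$

*The lower bound needs only one PEV.*

*Proof:* See Appendix D.

The two ends of the trade-off are

$$c^\star(1,h)=\frac{T-h-1}{2T-h-1},\qquad\lim_{\alpha\to\infty}c^\star(\alpha,h)=\frac{\lfloor H^2/4\rfloor}{HT}.$$

The first governs the additive gap. The second governs paths on which the day-ahead optimum is perfectly flat.

Without look-ahead, one simple rule comes close to the entire trade-off.

**Theorem 5.** *Let $h=0$ and $M=I/T$. Let $\tilde E_D\le E_D$ be the empirical variance of $\mu(d)-\hat\mu(d)$ over $D$ days. On every admissible path,*

$$\sqrt{V_D}\le\frac12\left(\sqrt{V_D^\star}+\sqrt{V_D^\star+\tilde E_D+3NK^2/\beta+O(1/D)}\right), \tag{17}$$

*where the implied constant does not depend on the path. Conversely, fix $\sigma,\Delta\ge0$. There are random instances with $V^\star_D=\sigma^2$ and $E_D=\Delta^2$ on which every algorithm with $h=0$ has*

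$$\sqrt{\mathbb E\,V_D}\ge\tfrac12\Big(\sigma+\sqrt{\sigma^2+\Delta^2}\Big)-o(1)\qquad\text{as }T\to\infty.$$

*Proof:* See Appendix E.

For the rule of [1], $\tilde E_D$ is simply the day-to-day variance of $\mu(d)$.

Finally, consider a positive definite daily cost $Q$. Here $\hat\mu(d)$ serves as a target level, and a non-flat target can be absorbed into the base load. We call $\rho$ a *competitive ratio* if $(Q,\rho Q)$ is achievable. Let $G=Q^{-1}$, $\mathcal P=\{1,\dots,k\}$ and $\mathcal F=\{k+h+1,\dots,T\}$, and put

$$\varrho_k=\big\|G_{\mathcal{PP}}^{-1/2}\,G_{\mathcal{PF}}\,G_{\mathcal{FF}}^{-1/2}\big\|.$$

This is the largest canonical correlation between $\mathcal P$ and $\mathcal F$ under the covariance $G$.

**Theorem 6.** *Let $Q$ be positive definite. No competitive ratio is smaller than*

$$\rho^\star=\max_{1\le k\le H-1}\frac1{1-\varrho_k^2}.$$

*The ratio $\rho^\star$ is achievable in each of the following cases:*

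*(a) $h=0$.*

*(b) $Q$ is tridiagonal with negative entries next to the diagonal. In this case $\varrho_k^2=G_{kj}^2/(G_{kk}G_{jj})$, where $j=k+h+1$.*

*Proof:* See Appendix F.

In particular, without look-ahead, a positive definite quadratic cost has ratio one exactly when it is diagonal, as the mean square cost of [1] is.

## IV. Case Study

We evaluate the formulas for 15-minute slots, so that $T=96$. All values are worst-case constants computed from the theorems.

### A. Daily Variance

**Table I. The optimal coefficient $c^\star(\alpha,h)$**

| Look-ahead | $\alpha=1$ | $\alpha=4/3$ | $\alpha\to\infty$ |
|---|---|---|---|
| none | $95/191$ | $1/3$ | $1/4$ |
| 6 hours | $71/167$ | $4/15$ | $3/16$ |
| 12 hours | $47/143$ | $4/21$ | $1/8$ |
| 18 hours | $23/119$ | $4/39$ | $1/16$ |

*1) Forecast versus look-ahead.* Twelve hours of perfect look-ahead lower the additive coefficient from about $0.497$ to $0.329$. Reducing the root mean square error of the single number $\hat\mu(d)$ by 19% improves the guarantee just as much.

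*2) Value of instalments.* Take six hours of look-ahead and the instance of Theorem 1 with $e=\Delta\mathbf 1$ and $k=48$. A controller that tracks the conditional expectation of the day-ahead load jumps by $\Delta$ at noon. Its daily variance is $\Delta^2/4$, which is the worst-case value with no look-ahead at all. With $\alpha$ large, $\delta$ small and $\beta$ large, Algorithm 1 guarantees arbitrarily close to $3\Delta^2/16$ on every path with $V_D^\star=0$ and $E_D=\Delta^2$.

### B. Ramping

Let $Q(x)=\sum_{t=0}^T(x_{t+1}-x_t)^2$, with $x_0=x_{T+1}=0$. Then $G_{st}=s(T+1-t)/(T+1)$ for $s\le t$, and Theorem 6 gives

$$\rho^\star=\max_{1\le k\le H-1}\frac{(T+1-k)(k+h+1)}{(T+1)(h+1)}=\frac{\lfloor(T+h+2)^2/4\rfloor}{(T+1)(h+1)}.$$

This is about $24.75$ without look-ahead, $1.53$ with six hours and $1.12$ with twelve. Look-ahead thus removes most of the worst-case loss for ramping, while it removes only about a third of the additive loss for daily variance at twelve hours.

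## V. Conclusion

The equivalence between mean square load and daily variance fails on-line. We determined the resulting worst-case loss for every day length, every look-ahead $h\le T-2$ and every factor $\alpha\ge1$, and approached it with a threshold algorithm. The upper bounds use queues that grow with the required accuracy. The exact trade-off for a prescribed battery capacity remains open, as does the competitive ratio of a general quadratic cost with look-ahead.

## Appendix A: Proof of Theorem 1

Choose $m>\max_t|e_t|$, set $\hat\mu(d)=m$, and let $\xi_d$ be independent uniform signs. Day $d$ is built as follows.

- In each slot $t\le k+h$, the base load is zero. PEV $t$ is plugged in during that slot only and has $P_t^{\max}=2m$. It consumes $m+\xi_de_t$ in slot $T$ and nothing otherwise.
- In each slot $t>k+h$, no PEV is plugged in, and the base load is $m+\xi_de_t$.

Since $k+h<T$, no PEV drives while plugged in. The only plan has $e_d=\xi_de$. If $e$ is constant on the first $k+h$ slots, these PEVs can be merged into one, and even charging is a plan with the same profile.

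The data in the first $k+h$ slots of day $d$ do not depend on $\xi_d$. Hence the first $k$ entries of $x_d$ are independent of $\xi_d$. The entries after slot $k+h$ equal $\xi_de_t$. Thus $\mathbb E[\xi_dx_d]$ is feasible in (8), and Jensen's inequality gives

$$\mathbb E\,Q(x_d)=\mathbb E\,Q(\xi_dx_d)\ge Q\big(\mathbb E[\xi_dx_d]\big)\ge Q_k(e).$$

Suppose that (6) holds on every path. Its summands are bounded and $R(e_d)=R(e)$, so the reverse Fatou lemma gives $Q_k(e)-R(e)\le\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $\Pi_k$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the instalments of stages after $k$. In the orthonormal coordinates $\sqrt{\omega_{kt}}\,u_{kt}$, ordered by stage, causal maps are block lower triangular matrices.

We use the finite-dimensional case of Arveson's distance formula [15]: for every matrix $\Xi$,

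$$\min_{\Theta\text{ causal}}\|\Xi-\Theta\|=\max_k\|(I-\Pi_k)\,\Xi\,\Pi_k\|, \tag{18}$$

where $\|\cdot\|$ is the operator norm. If $\Xi$ is real, the real part of a minimizer is also a minimizer.

**Lemma 1.** *Let $\tilde Q\succeq0$ and $\tilde R\succ0$ be forms on $\mathbb R^{\mathcal I}$ with $\tilde Q(\Pi_ky)\le\tilde R(y)$ for all $y$ and $0\le k\le H-1$. Then some causal $M$ satisfies*

$$\tilde Q(u)\le\tilde R(y)+2\langle Mu,u-y\rangle\qquad\text{for all }u,y.$$

*Proof:* Work in the orthonormal coordinates and fix $\eta>0$. The hypothesis for $k=0$ shows that $W=\tilde R-\tilde Q+\eta I$ is positive definite. Factor $\tilde R=XX^\top$ and $W=Z^\top Z$, with $X$ and $Z$ lower triangular and invertible. Put $\Xi=X^{-1}\tilde RZ^{-1}$.

Take unit vectors $a'$ and $b'$ supported on stages $\le k$ and $>k$, respectively. By triangularity, $a=X^{-\top}a'$ and $b=Z^{-1}b'$ are supported on the same respective sets of stages. Moreover,

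$$\tilde R(a)=1,\qquad W(b)=1,\qquad a'^\top\Xi b'=a^\top\tilde Rb.$$

The hypothesis at $y=\tau a+b$ gives, for every real $\tau$,

$$0\le\tilde R(\tau a+b)-\tilde Q(b)\le\tau^2+2\tau\,a^\top\tilde Rb+1.$$

Hence $|a^\top\tilde Rb|\le1$. By (18), some causal $\Theta$ has $\|\Xi-\Theta\|\le1$.

The map $M=X\Theta Z$ is causal, and $\|X^{-1}(M-\tilde R)Z^{-1}\|\le1$. Therefore

$$2v^\top(M-\tilde R)u\le\tilde R(v)+W(u)\qquad\text{for all }u,v.$$

Substituting $v=y-u$ yields

$$2(y-u)^\top Mu\le\tilde R(y)-\tilde Q(u)+\eta\|u\|^2.$$

Finally, $\|M-\tilde R\|\le\|X\|\|Z\|$ stays bounded as $\eta\to0$. Any limit point of $M$ proves the lemma. ∎

We now prove the theorem.

*Existence of the bids.* By causality, the references (11) at stage $k$ are continuous functions of that stage's bids, the earlier bids being fixed. Map each $p_{ikt}$ to the point of $[0,\chi_i(t)P_i^{\max}]$ nearest to $p_{ikt}+w_{ik}-r_{kt}$. This is a continuous map of a box into itself. It has a fixed point by Brouwer's theorem, and every fixed point satisfies (10).

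*Existence of $M$.* Write each $y\in\mathbb R^{\mathcal I}$ uniquely as $\Phi e+v$ with $\Phi^*v=0$. Define

$$\tilde Q(y)=Q(\Phi^*y),\qquad\tilde R(y)=(1+\delta)R(e)+(1+1/\delta)\|R\|\,\|v\|^2.$$

Summing the shares of the stages after $k$ gives $\Phi^*\Pi_k\Phi e=J^ke$. Also $Q\preceq R$, by (12) with $k=0$. Thus

$$\tilde Q(\Pi_ky)\le(1+\delta)Q(J^ke)+(1+1/\delta)Q(\Phi^*\Pi_kv)\le\tilde R(y).$$

Lemma 1, evaluated at $y=\Phi e$, gives (13). If each slot has one instalment, then $\Phi$ is onto, and we may take $\tilde R(\Phi e)=R(e)$. ∎

## Appendix C: Proof of Theorem 3

### A. Stability

Every reference satisfies $|r_{kt}|\le\beta\Lambda$. If PEV $i$ charges in slot $t$, it made a positive bid at some stage $k\le t$. Its queue at that stage was at least $C-\beta\Lambda=K$. Its total charge in slots $k,\dots,t$ is at most $K$, so the constraint $P_i(n)\le U_i(n-1)$ holds.

Within a day, a queue stays within $K$ of its starting value. If it starts above $2C=C+\beta\Lambda+K$, then $w_{ik}>\beta\Lambda$ at every stage. The PEV then charges at full power whenever it is plugged in. Since the day has a plan, its queue ends the day no higher than it began.

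By induction, every queue is at most $2C+K$ at the start of each day. It is therefore at most $2C+2K=2\beta\Lambda+4K$ at all times.

### B. Cost

**Lemma 2.** *For every causal $M$ and every choice of plans,*

$$\frac1D\sum_{d=1}^D2\langle Mu_d,u_d-\Phi e_d\rangle\le\frac{3NK^2}{2\beta}+\frac{NC^2}{2\beta D}.$$

*Proof:* Fix a day, and let $w_i$ and $w_i'$ be the values of $U_i-C$ at its start and end. By (4) and (10),

$$(w_{ik}-r_{kt})\big(p_{ikt}-P_i^\star(t)\big)\ge0.$$

Multiply by $\omega_{kt}$ and sum over $i$ and $(k,t)$. We have $|w_{ik}-w_i|\le K$, $|p_{ikt}-P_i^\star(t)|\le K/T$ and $\sum_{k,t}\omega_{kt}=T$. Hence

$$2\beta\langle Mu_d,u_d-\Phi e_d\rangle\le\sum_iw_i\sum_t\big(P_i(t)-P_i^\star(t)\big)+NK^2.$$

By (3) and (5), the inner sum equals $w_i-w_i'$. Since $|w_i-w_i'|\le K$,

$$w_i(w_i-w_i')\le\tfrac12\big(w_i^2-w_i'^2\big)+\tfrac12K^2.$$

Summing over days makes the squares telescope. Initially $|w_i|\le C$, and the lemma follows. ∎

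To finish the proof of the theorem, apply (13) to $u_d$ and $e_d$, average over days, and use Lemma 2. This gives (15). The values $R(e_d)$ are bounded independently of $\delta$ and $\beta$. Choosing first $\delta$ small and then $\beta$ large therefore gives (6). ∎

## Appendix D: Proof of Theorem 4

For $1\le k\le H-1$, put

$$s=\frac kT,\qquad f=\frac{H-k}T,\qquad\Gamma_k=\frac1s+\frac{1-1/\alpha}f.$$

Thus $s$ and $f$ are the fractions of the day in $\mathcal P=\{t\le k\}$ and $\mathcal F=\{t>k+h\}$. The condition $c\ge c^\star$ says that $1/c-1/\alpha\le\Gamma_k$ for every $k$.

### A. Necessity

For $\sigma,\Delta\ge0$, let

$$e=\Delta\mathbf 1+\sigma\,\frac{\mathbf 1_{\mathcal F}-f\mathbf 1}{\sqrt{f(1-f)}}. \tag{19}$$

Then $\bar e=\Delta$ and $\mathrm{Var}(e)=\sigma^2$. The vector is constant outside $\mathcal F$, so the instance of Theorem 1 needs only one PEV. On $\mathcal F$ it equals $b=\Delta+\sigma\sqrt{(1-f)/f}$.

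Recall that $\mathrm{Var}(x)=\min_m\overline{(x-m\mathbf 1)^2}$. The free entries in (8) can be set equal to $m$, so

$$Q_k(e)=\min_m\big[sm^2+f(b-m)^2\big]=\frac s{s+f}\Big(\sqrt f\,\Delta+\sqrt{1-f}\,\sigma\Big)^2. \tag{20}$$

Choose $\Delta=\sqrt f/c$ and $\sigma=\sqrt{1-f}/\alpha$, and put $z=f/c+(1-f)/\alpha$. Then $R(e)=z$ and $Q_k(e)=sz^2/(s+f)$. Theorem 1 forces $z\le1+f/s$, which rearranges to $1/c-1/\alpha\le\Gamma_k$.

### B. Sufficiency

The numbers $\theta_k$ lie in $(0,1]$ and are nonincreasing in $k$. Hence (9) and (16) define a commitment schedule. Condition (12) for $k=0$ holds because $\alpha\ge1$. Now fix $k\ge1$ and write $J=J^k$ and $\theta=\theta_k$.

**Lemma 3.** *If $c\ge c^\star$ and $\bar q=0$, then*

$$\frac1\alpha\mathrm{Var}(Jq)+\frac1c\big(\overline{Jq}\big)^2\le\overline{q^2}.$$

*Proof:* Put $a=\frac1T\sum_{\mathcal P}q_t$ and $b=\frac1T\sum_{\mathcal F}q_t$. Since $\bar q=0$,

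$$\overline{Jq}=\overline{(J-\theta\mathbf 1)q}=-\theta a+(1-\theta)b.$$

By (16), $\Gamma_k\theta=1/s$ and $\Gamma_k(1-\theta)=(1-1/\alpha)/f$. Convexity of the square and the Cauchy–Schwarz inequality give

$$\begin{aligned}\Gamma_k\big(\overline{Jq}\big)^2&\le\frac{a^2}s+\Big(1-\frac1\alpha\Big)\frac{b^2}f\\&\le\frac1T\sum_{\mathcal P}q_t^2+\Big(1-\frac1\alpha\Big)\frac1T\sum_{\mathcal F}q_t^2\\&\le\overline{q^2}-\frac1\alpha\overline{(Jq)^2}.\end{aligned}$$

The last step uses $1-\theta^2/\alpha\ge0$ on the remaining slots. The left side of the lemma equals $\frac1\alpha\overline{(Jq)^2}+(\frac1c-\frac1\alpha)(\overline{Jq})^2$, and $\frac1c-\frac1\alpha\le\Gamma_k$. ∎

Given $e$, take $q=Je-\overline{Je}\,\mathbf 1$. Then $\mathrm{Var}(Je)=\overline{q^2}=\overline{(Jq)e}$. Separating the means and applying Cauchy–Schwarz twice, followed by Lemma 3, we obtain

$$\overline{q^2}\le\sqrt{\mathrm{Var}(Jq)\,\mathrm{Var}(e)}+\big|\overline{Jq}\big|\,|\bar e|\le\sqrt{\overline{q^2}}\,\sqrt{R(e)}.$$

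Thus $\mathrm{Var}(Je)\le R(e)$, which is (12). Theorem 3 completes the proof. ∎

### C. The Closed Form (14)

Put $y=e-x$, $s=(H-1)/T$, $a=\frac1T\sum_{t<H}y_t$ and $b=\bar y-a$. For the map (14),

$$\begin{aligned}\mathrm{Var}(x)-\mathrm{Var}(e)+2\langle Mx,y\rangle&=-\mathrm{Var}(y)+2a\bar x\\&=-\overline{y^2}+b^2-a^2+2a\bar e.\end{aligned}$$

Since $\overline{y^2}\ge a^2/s+b^2$, this is at most

$$2a\bar e-\Big(1+\frac1s\Big)a^2\le\frac s{1+s}\,\bar e^{\,2}=c^\star(1,h)\,\bar e^{\,2}.$$

This proves (13) with $\alpha=1$ and $\delta=0$.

## Appendix E: Proof of Theorem 5

Choose variance-optimal plans, and let $m=\frac1D\sum_d\bar e_d$. Let $x$ and $e$ be the concatenations of the vectors $x_d-m\mathbf 1$ and $e_d-m\mathbf 1$. Use the inner product $(\cdot,\cdot)$ that averages over all $DT$ slots, and its norm. Then $\|e\|^2=V_D^\star+\tilde E_D$.

The average entry of $x-e$ is $\frac1{DT}\sum_i(U_i(0)-U_i(DT))=O(1/D)$, and $m$ is bounded. Lemma 2 therefore gives

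$$(x,x-e)\le\frac{3NK^2}{4\beta}+O(1/D).$$

Completing the square,

$$\|x-e/2\|^2\le\tfrac14\big(V_D^\star+\tilde E_D+3NK^2/\beta+O(1/D)\big).$$

Subtracting each day's mean is an orthogonal projection. It maps $x$ and $e$ to vectors of norms $\sqrt{V_D}$ and $\sqrt{V_D^\star}$. Hence $\sqrt{V_D}\le\frac12\sqrt{V_D^\star}+\|x-e/2\|$, which is (17).

For the converse, use the instance of Appendix A with one PEV per slot and $e$ as in (19). Each day's plan is unique, so $V_D^\star=\sigma^2$ and $E_D=\Delta^2$. For $h=0$ we have $f=1-s$. Writing $s=(1+\cos\varphi)/2$ with $0<\varphi<\pi$, (20) gives

$$\sqrt{\mathbb E\,V_D}\ge\sqrt{s(1-s)}\,\Delta+s\sigma=\tfrac12\big(\sigma+\sigma\cos\varphi+\Delta\sin\varphi\big).$$

The supremum over $\varphi$ is $\frac12(\sigma+\sqrt{\sigma^2+\Delta^2})$. The values $s=k/T$ become dense in $[0,1]$ as $T\to\infty$, which proves the claim. ∎

## Appendix F: Proof of Theorem 6

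### A. Lower Bound

If the coordinates of $x$ in a set $\mathcal S$ are fixed, the minimum of $Q(x)$ over the others is $x_{\mathcal S}^\top(G_{\mathcal{SS}})^{-1}x_{\mathcal S}$. Taking $\mathcal S=\mathcal P\cup\mathcal F$ and inverting by blocks gives

$$Q_k(e)=e_{\mathcal F}^\top\big(G_{\mathcal{FF}}-G_{\mathcal{FP}}G_{\mathcal{PP}}^{-1}G_{\mathcal{PF}}\big)^{-1}e_{\mathcal F}.$$

Taking $\mathcal S=\mathcal F$ shows that the least value of $Q(e)$ for given $e_{\mathcal F}$ is $e_{\mathcal F}^\top G_{\mathcal{FF}}^{-1}e_{\mathcal F}$. Therefore

$$\sup_{e\ne0}\frac{Q_k(e)}{Q(e)}=\frac1{1-\varrho_k^2}, \tag{21}$$

and Theorem 1 gives the lower bound.

### B. Upper Bound

By Theorem 3, it suffices to find a schedule that satisfies (12) with $R=\rho^\star Q$. The case $k=0$ holds because $\rho^\star\ge1$.

In case (a), the schedule is determined by (9), and $Q(J^ke)=Q_k(e)$. So (21) gives (12).

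In case (b), we use the classical form of the inverse of such a tridiagonal matrix [16]: there are positive vectors $\phi,\psi$ with $G_{st}=\phi_s\psi_t$ for $s\le t$. Put $\gamma_t=\psi_t/\phi_t$. The $2\times2$ principal minors of $G$ are positive, so $\gamma_t$ is strictly decreasing. With $j=k+h+1$, complete (9) by

$$J^k_t=\frac{\gamma_k-\gamma_t}{\gamma_k-\gamma_j}\quad(k\le t\le j),\qquad\text{and put}\quad\rho_k=\frac{\gamma_k}{\gamma_k-\gamma_j}>1.$$

For $\gamma_j\le\gamma_t\le\gamma_k$, the first fraction is nondecreasing in both $\gamma_k$ and $\gamma_j$. Both decrease with $k$, so this is a commitment schedule.

Fix $k$, let $J$ be the diagonal matrix with entries $J^k_t$, and let $g=G_{\cdot j}$. Checking the ranges $t\le k$, $k\le t\le j$ and $t\ge j$ separately gives

$$Jg=\rho_k\Big(G_{\cdot j}-\frac{\psi_j}{\psi_k}\,G_{\cdot k}\Big).$$

Thus $QJg$ is supported on $\{k,j\}$ and has entry $\rho_k$ at $j$. Since $J^k_k=0$ and $J^k_j=1$, we get $JQJg=\rho_kQg$.

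The symmetric matrix $B=\rho_kQ-JQJ$ therefore annihilates the positive vector $g$. Its off-diagonal entries $Q_{st}(\rho_k-J^k_sJ^k_t)$ are nonpositive. Consequently,

$$x^\top Bx=\sum_{s<t}(-B_{st})\,g_sg_t\Big(\frac{x_s}{g_s}-\frac{x_t}{g_t}\Big)^2\ge0.$$

Hence $Q_k(e)\le Q(Je)\le\rho_kQ(e)$ for all $e$.

Both inequalities are equalities at $e=g$. Indeed, $QJg$ vanishes on the free slots $k<t<j$, so $Jg$ attains the minimum in (8), and $Bg=0$. Comparing with (21) gives $\rho_k=1/(1-\varrho_k^2)$, and so

$$\varrho_k^2=\frac{\gamma_j}{\gamma_k}=\frac{G_{kj}^2}{G_{kk}G_{jj}}.$$

In particular $\rho_k\le\rho^\star$, and (12) holds. ∎
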